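# How Many Bits Does Zeroth-Order Variance Reduction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) optimizers such as R-AdaZO keep a first moment to reduce the variance of their gradient estimates. In-place optimizers such as MeZO drop it to save memory. We determine when such a buffer can improve the worst-case query complexity. The answer depends on the number $B$ of bits used to choose the offsets at which each sample is evaluated. For high-dimensional nonconvex problems with mean-squared smooth samples, the number of evaluations needed to find an $\epsilon$-stationary point is

$$\Theta\left(\frac{dL\Delta\sigma}{\epsilon^3}\min\left\{\frac{\sigma}{\epsilon},\sqrt{1+\frac dB}\right\}\right)$$

for every $B$ from $0$ to $\infty$. The lower bound allows any update rule, any encoding of the offsets, and any number of evaluations per sample. It follows that **(I)** no use of moments improves on ZO-SGD when the perturbations come from a random seed, and **(II)** the optimal $d\epsilon^{-3}$ rate requires $\Omega(d)$ bits of optimizer state beyond the parameters, while $O(d\log d)$ bits suffice. The same law holds for gradient queries, without the leading factor $d$. The main tool is a dimension-free moment inequality for the Fourier leverage of an arbitrary finite point set.

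## 1 Introduction

ZO methods are used to fine-tune large models because they can run in the memory needed for inference. MeZO (Malladi et al., 2023) stores the parameters and regenerates each perturbation from a seed. The resulting gradient estimates are very noisy.

Shu et al. (2025) propose to treat this noise in the update rule. They analyze the variance reduction provided by the first moment, and their optimizer R-AdaZO builds its second moment from the first. The random perturbations are left unchanged. Dbouk et al. (2026) argue instead that moment buffers are not worth their memory, since tuned ZO-SGD matches ZO-Adam in their experiments. Two questions lie behind this disagreement:

*Can a better update rule turn variance reduction into a better query complexity? How much optimizer state does such an improvement require?*

We study them under mean-squared smoothness, where there is a real improvement to be had. ZO-SGD needs $O(d\epsilon^{-4})$ evaluations, and recursive variance reduction needs $O(d\epsilon^{-3})$.

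Call the set of offsets evaluated on one sample a *stencil*. We show that the complexity is governed by how many bits the optimizer uses to choose its stencil. A first moment averages gradients taken at old iterates. A long average must therefore be corrected for the movement of the iterate, by evaluating one sample at both ends of a step. An offset described by $B$ bits has cosine only about $\sqrt{B/d}$ with a generic step. The hard part is to show that no stencil, however large or carefully arranged, avoids this loss.

Our contributions are as follows.

- We determine the query complexity for every bit budget, up to universal constants, for both value and gradient queries (Thms. 5.5 and 5.6).
- We show that ZO-SGD is optimal among all methods with seed-generated perturbations. These include ZO-AdaMM and R-AdaZO with any hyperparameters and any number of directions (Cor. 5.7).
- We show that the optimal rate needs $\widetilde\Theta(d)$ bits of optimizer state (Cor. 5.8).
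- We prove a moment inequality that bounds the information in exponentially many arbitrary stencils at once (Lemma 5.2).

## 2 Related Work

**Moments and Variance Reduction.** ZO-AdaMM (Chen et al., 2019) and R-AdaZO (Shu et al., 2025) store two moment vectors. MEAZO (Dbouk et al., 2026) and AdaMeZO (Cai et al., 2026) seek adaptivity without storing them. The $d\epsilon^{-4}$ rate is due to Ghadimi & Lan (2013), and the $d\epsilon^{-3}$ rate to Fang et al. (2018) and Ji et al. (2019). The latter methods, like MeZO-SVRG (Gautam et al., 2024), store additional $d$-dimensional vectors. Our upper bound combines the STORM recursion (Cutkosky & Orabona, 2019) with the sign estimator of one-bit sensing (Plan & Vershynin, 2013). Our main contribution is the lower bound.

**Query Lower Bounds.** Arjevani et al. (2023) prove first-order bounds of $\epsilon^{-4}$ without mean-squared smoothness and $\epsilon^{-3}$ with it, building on the chains of Carmon et al. (2020). Zhang et al. (2026) prove ZO bounds that multiply dimension and accuracy on a ball.

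The closest work is Xia & Yuan (2026), who prove $\Omega(d\epsilon^{-4})$ on all of $\mathbb R^d$ for Lipschitz samples, even with sample reuse. Our construction shares with theirs a hidden chain, a separate block in which each link requires learning a new vector, Gaussian noise, and the use of a log-Sobolev inequality. Their class does not impose mean-squared smoothness, and their instances are equally hard for all algorithms. We need instances on which variance reduction succeeds and every small collection of stencils fails. Lemma 5.2 extends an inequality of Vybíral (2020) for this purpose.

**Memory and Information Constraints.** Marsden et al. (2022) and Blanchard et al. (2023) prove memory–query trade-offs for high-accuracy convex optimization, with memory between $d$ and $d^2$. We give the optimizer its parameters for free and study additional memory below $d$. Acharya et al. (2021) limit the information that the oracle sends to the optimizer. Our constraint acts in the opposite direction.

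## 3 Background

We minimize $F(\theta)=\mathbb E_\xi f(\theta;\xi)$ over $\mathbb R^d$, starting from $0$. Norms are Euclidean, or operator norms for matrices. The letters $c,C$ denote positive universal constants that may change from line to line.

**Adaptive ZO Optimization.** R-AdaZO draws a fresh sample and random directions $u_1,\dots,u_K$. It forms a gradient estimate $g_t$ from evaluations at the offsets $\{0,\mu u_1,\dots,\mu u_K\}$, and computes its step from the first moment $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$. The history affects where the iterate goes, but not which offsets are used.

**$B$-Bit Algorithms.** An algorithm has a random seed of unlimited length, independent of the samples. Round $t$ has three steps.

1. From the seed and all previous answers, the algorithm chooses a base point $\theta_t\in\mathbb R^d$ and a message in $\{0,1\}^B$.
2. The seed, $t$ and the message determine a nonempty finite stencil $Z_t\subset\mathbb R^d$, by a rule of the algorithm's choosing.
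3. A fresh sample $\xi_t$ is drawn. The algorithm receives $f(\theta_t+u;\xi_t)$ for all $u\in Z_t$, at a cost of $|Z_t|$ queries.

Computation, memory and the output are unrestricted. We write $B=\infty$ when the stencil is unrestricted too.

**Optimizer State.** An optimizer has *$S$ bits of state* if, between rounds, it keeps its parameter vector, the seed, the round counter and $S$ further bits, and computes its offsets from the last three. Its update may read the parameters and use any amount of temporary memory. Such an optimizer is an $S$-bit algorithm.

## 4 Probing along the First Moment

This section gives the algorithm that attains our bound.

### 4.1 Correcting the First Moment

Let $\mu=\epsilon/(L\sqrt d)$, where $L$ is the smoothness constant of Sec. 5.1. Draw $u$ uniformly from $[-\mu/2,\mu/2]^d$ and $i$ uniformly from $[d]$. Let $u^\pm$ be $u$ with its $i$-th coordinate replaced by $\pm\mu/2$. Define

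$$\hat\nabla(\theta)=\frac d\mu\big[f(\theta+u^+;\xi)-f(\theta+u^-;\xi)\big]e_i,\qquad F_\mu(\theta)=\mathbb E F(\theta+u).$$

We add $\hat\nabla(\theta_{t+1})-\hat\nabla(\theta_t)$ to the usual moving average, using the same $(\xi,u,i)$ at both points. This makes the step part of the stencil.

Set $\varrho=d$. For gradient queries, use $\hat\nabla=\nabla f$, $F_\mu=F$ and $\varrho=1$ instead.

### 4.2 Steps with Short Descriptions

Let $B'=\min\{\lfloor B/2\rfloor,d\}$. In each round, draw $g_1,\dots,g_{B'}\sim N(0,I_d)$ from the seed, and put

$$Q(m)=\sqrt{\frac\pi2}\,\frac{\|m\|}{B'}\sum_{j=1}^{B'}\operatorname{sign}\langle g_j,m\rangle\,g_j,\qquad A=1+\frac{\pi d}{2B'}.$$

The vector $Q(m)$ is determined by $B'$ signs and the number $\|m\|$.

### 4.3 Final Algorithm

Set

$$\alpha=\left\lceil\frac{250\varrho\sigma^2}{\epsilon^2}\right\rceil^{-1},\qquad \eta=\frac1{2L}\sqrt{\frac{\alpha}{\varrho A}},\qquad J=\left\lceil\frac{200}{\epsilon^2}\Big(\frac\Delta\eta+\varrho(L\Delta+\sigma^2)\Big)\right\rceil.$$

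Let $[\,\cdot\,]$ denote unbiased random rounding of each coordinate to a neighboring multiple of $\delta=\alpha\sigma/\sqrt d$.

> **Algorithm 1.**
>
> 1. Set $\theta_0=0$ and $m=0$. Repeat $m\leftarrow[m+\alpha\hat\nabla(0)]$ for $1/\alpha$ rounds, and call the result $m_0$.
> 2. For $t=0,1,\dots$, set
> $$\theta_{t+1}=\theta_t-\eta Q(m_t),$$
> $$m_{t+1}=\big[(1-\alpha)m_t+\alpha\hat\nabla(\theta_t)+\hat\nabla(\theta_{t+1})-\hat\nabla(\theta_t)\big].$$
> 3. Stop at a uniformly random $t\in\{0,\dots,J-1\}$ and output $\theta_t$. Abort if the moment ever has norm above $d^3\epsilon$.

**Query and Memory Cost.** A round uses at most four evaluations, and the only state is $m_t$. The message that specifies the stencil also specifies the update. So the moment can be kept on a host that sends $B$ bits per sample to the device holding the parameters.

## 5 Theoretical Analysis

Sec. 5.1 fixes the problem class. Sec. 5.2 bounds what a stencil can reveal about a hard instance. Sec. 5.3 gives the complexity and its consequences. All proofs are in Appendix A.

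### 5.1 Assumptions and Preliminaries

**Assumption 1.** The samples are continuously differentiable, $F(0)-\inf F\le\Delta$, and for all $\theta$,
$$\mathbb E\nabla f(\theta;\xi)=\nabla F(\theta),\qquad \mathbb E\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2.$$

**Assumption 2.** For all $\theta,\theta'$,
$$\mathbb E\|\nabla f(\theta;\xi)-\nabla f(\theta';\xi)\|^2\le L^2\|\theta-\theta'\|^2.$$

Throughout, $d\ge3$ and, for a sufficiently large universal constant $C_0$,

$$\epsilon\le\frac1{C_0}\min\Big\{\sigma,\frac{L\Delta}\sigma\Big\},\qquad d\ge C_0\,\frac{L\Delta+\sigma^2}{\epsilon^2}\log d.\tag{1}$$

Let $\mathcal N_0(B)$ be the least query budget with which some $B$-bit algorithm, on every instance satisfying both assumptions, outputs $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability at least $2/3$. Define $\mathcal N_1(B)$ in the same way when each query returns both $f$ and $\nabla f$. Let $D$ be the number of reals returned per query, so $D=1$ or $D=d+1$.

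**Lemma 5.1.** *The function $F_\mu$ is $L$-smooth, $F_\mu(0)-\inf F_\mu\le2\Delta$, and $\|\nabla F_\mu-\nabla F\|\le\epsilon/2$. Moreover, $\mathbb E\hat\nabla=\nabla F_\mu$, $\mathbb EQ(m)=m$, and*

$$\mathbb E\|\hat\nabla(\theta)\|^2\le\varrho\big(\|\nabla F_\mu(\theta)\|^2+2\sigma^2\big),$$
$$\mathbb E\|\hat\nabla(\theta)-\hat\nabla(\theta')\|^2\le\varrho L^2\|\theta-\theta'\|^2,\qquad \mathbb E\|Q(m)\|^2\le A\|m\|^2.$$

### 5.2 Analysis of the Information in a Stencil

For a stencil $Z$, let $\mathcal J_Zg$ list the values of a function $g$ on $Z$. For gradient queries it also lists the first partial derivatives. Its length is $p=D|Z|$. Write $e_\omega(\theta)=e^{\mathrm i\langle\omega,\theta\rangle}$, and define

$$\phi(\omega)=\mathcal J_Ze_\omega,\qquad \Sigma_\kappa=\mathbb E_{\omega\sim N(0,\kappa^2I)}\big[\phi(\omega)\phi(\omega)^*\big].$$

The *leverage* $\phi(\omega)^*\Sigma_\kappa^{-1}\phi(\omega)$ is the best squared signal-to-noise ratio with which $Z$ detects the wave $e_\omega$ in stationary Gaussian noise of bandwidth $\kappa$.

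**Lemma 5.2 (Leverage moments).** *Let $g$ be a centered Gaussian vector with covariance at most $\kappa^2I/2$, and put*
$$\Lambda(\omega)=\mathbb E_g\big[\phi(\omega+g)^*\Sigma_\kappa^{-1}\phi(\omega+g)\big].$$
*The following hold for every stencil.*

*(a) If $q\ge1$ is an integer and $\omega$ is a centered Gaussian vector with covariance at most $\kappa^2I/(2q)$, then $\mathbb E\,\Lambda(\omega)^q\le p^q$.*

*(b) If $\|\omega\|\le\kappa$, then $\Lambda(\omega)\le4p$.*

**Remark.** By (a), the best of $2^q$ stencils has expected leverage at most $2$ per number returned, even if it is chosen with full knowledge of $\omega$. The bound does not depend on the dimension, or on the number and spacing of the points. In particular, high-order finite differences give no advantage.

We now build the hard instance. It has an integer length $T\ge1$, a noise level $s\ge1$, and a correlation length

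$$r=100\min\big\{s,\sqrt{1+d/q}\big\},\qquad q=B+\lceil3\log_2d\rceil.$$

**Hidden Vectors.** Let $n=\lfloor d/3\rfloor$, suppose $T\le n/2$, and write $\theta=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$. Draw the following independently:

- keys $v_1,\dots,v_T\sim N(0,I_n/n)$;
- a uniformly random orthonormal family $w_1,\dots,w_T\in\mathbb R^n$;
- a uniformly random unit vector $w_0\in\mathbb R^{d-2n}$.

Write $y_k=\langle w_k,y\rangle$ for $k\in[T]$ and $\tau=\langle w_0,z\rangle$. Set $y_0=3$ by convention.

**Profiles.** Fix a smooth $\Psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<\Psi'\le2$ on $(0,1)$. Define

$$a(t)=\Psi(t-2)\Psi(5-t),\qquad b(t)=\Psi(2-4|t|),\qquad \chi(t)=\Psi(2-t/4),$$
$$\varphi(t)=\Psi\Big(\frac{t-1}3\Big),\qquad \psi(t)=\Psi\Big(\frac{t+2}5\Big),\qquad h(t)=100\sqrt{1+t^2},$$
$$\rho(x)=e^{-\|x\|^2/(2r^2)},\qquad h_k(\tau)=100+h(\tau-k)-h(\tau-k-1)\in[0,200].$$

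**Objective.** For $k\in[T]$, define a gate, a key term and a link:

$$\gamma_k(x)=\tfrac1{10}\,\chi(\|x\|)\,\Psi(4\langle v_k,x\rangle-1),$$
$$U_k=b(\tau-k)\big[1+\rho(x)\sin\langle v_k,x\rangle+\gamma_k(x)\psi(y_k)\big],$$
$$H_k=\varphi(y_k)+a(y_k)\big[\psi(y_{k-1})+h_k(\tau)+U_{k+1}\big].$$

Here $U_{T+1}=0$, and we put $H_0=U_1$. All these functions are nonnegative. For $k\ge1$, the link $H_k$ vanishes when $y_k\le1$. Let

$$\lambda=\tfrac14\min\Big\{\min_{[2,3]}\varphi',\ \tfrac1{10}\min_{[-1,2]}\psi'\Big\}\in\big(0,\tfrac1{100}\big],\qquad R=C_1\sqrt{T+r^2},$$

where $C_1$ is a large universal constant. The objective is

$$\bar F(\theta)=\tfrac12\|x\|^2+\tfrac\lambda2\|y\|^2+h(\tau-1)-\chi(\|y\|/R)\sum_{k=0}^TH_k.\tag{2}$$

**Samples.** Each sample is an independent centered stationary Gaussian field $G$ on $\mathbb R^d$ with spectral measure $\sum_{j\ge0}64^{-j}N(0,4^jr^{-2}I)$. Set

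$$\bar f(\theta;G)=\bar F(\theta)-\nu\,\chi(\|y\|/R)\,G(\theta),\qquad \nu=sr/\sqrt d.\tag{3}$$

**Lemma 5.3.** *Suppose $0.9\le\|v_k\|\le1.1$ for all $k$. Then $\bar f$ satisfies Assumptions 1 and 2 with $(\Delta,\sigma,L)$ replaced by $(CT,\,Cs,\,Cs/r)$. Every point with $\|\nabla\bar F\|<\lambda$ has $\|y\|<4R$ and $y_T>3$.*

**Remark.** The direction $w_k$ stays invisible until a query opens the gate $\gamma_k$, which requires constant correlation with $v_k$. The coordinate $\tau$ ensures that only one key acts at any point.

Until that gate opens, the algorithm sees $v_k$ only through

$$\zeta_k(\theta)=a(y_{k-1})\,b(\tau-k)\,\rho(x)\sin\langle v_k,x\rangle.$$

A unit step along $w_0$ switches this signal off while changing the noise only slightly. Variance reduction exploits this. The next lemma shows that a $B$-bit algorithm cannot, even if it knows $w_0$.

**Lemma 5.4.** *Fix $k$ and the seed of a $B$-bit algorithm. There is a function $\Gamma$ of the hidden vectors, with $\mathbb E\Gamma\le C$, such that the following holds. For every base point $\theta$ and every stencil $Z$ available in the first $d^3$ rounds, the Fisher information of $\mathcal J_{\theta+Z}(\zeta_k+\nu G)$ about $v_k$ has trace at most*
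$$\Gamma\,\frac{d\,D|Z|}{s^2}.$$

### 5.3 Bit-Aware Complexity Analysis

With the convention $d/0=\infty$, define

$$\Phi(B)=\frac{L\Delta\sigma}{\epsilon^3}\min\left\{\frac\sigma\epsilon,\sqrt{1+\frac dB}\right\}.$$

**Theorem 5.5 (Upper bound).** *Under (1), $\mathcal N_0(B)\le Cd\,\Phi(B)$ and $\mathcal N_1(B)\le C\Phi(B)$. For $B\ge d\epsilon^2/\sigma^2$, Algorithm 1 attains these bounds with $O(d\log d)$ bits of state. For smaller $B$, SGD with the estimator $\hat\nabla$ attains them with no state.*

**Theorem 5.6 (Lower bound).** *Under (1), for every $B\in\{0,1,\dots,\infty\}$,*
$$\mathcal N_0(B)\ge c\,d\,\Phi(B),\qquad \mathcal N_1(B)\ge c\,\Phi(B).$$

**Remark.** There are three regimes. The first $d\epsilon^2/\sigma^2$ bits gain only a constant factor. The complexity then falls as $B^{-1/2}$. It reaches its unrestricted value when $B$ is of order $d$.

**Corollary 5.7 (Update rules).** *Under (1), every ZO algorithm whose offsets depend only on the seed and the round needs $\Omega(dL\Delta\sigma^2/\epsilon^4)$ evaluations.*

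**Remark.** This covers R-AdaZO and ZO-AdaMM for all $\beta_1,\beta_2,\eta,\mu,K$. It also covers every other way to process their evaluations, including full-matrix preconditioners and surrogate models fitted to the whole history. Shu et al. (2025) assume bounded sample values and compare two upper bounds, so the corollary does not contradict those bounds. It shows that, on the standard class where variance reduction improves the rate, the improvement requires changing the perturbations.

**Corollary 5.8 (Optimizer state).** *Assume (1), and let $1\le\kappa\le c\sigma/\epsilon$. A ZO optimizer whose query complexity is within a factor $\kappa$ of $\mathcal N_0(\infty)$ has $\Omega(d/\kappa^2)$ bits of state. Conversely, $O(d\log d)$ bits suffice for complexity $O(\mathcal N_0(\infty))$.*

**Remark.** For fixed $L,\Delta,\sigma,\epsilon$ and growing $d$, an optimizer with $o(d)$ bits of state is therefore no better than ZO-SGD, up to a universal constant.

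## 6 Conclusion

A first moment improves the worst-case rate of ZO optimization only if it helps choose the perturbations, and the number of bits it contributes determines the gain. This gives a tight query complexity for every bit budget, and shows that the optimal rate needs optimizer state linear in the dimension.

Our protocol does not revisit samples, and it fixes each stencil before any of its values is seen. The results do not cover sample reuse or sequential probing of one sample. The trade-off is tight in the bits per stencil. As a statement about total state, it is tight for $S\le d\epsilon^2/\sigma^2$ and for $S\ge Cd\log d$, and we do not know whether it is tight in between.

## Appendix A. Proofs

The constants $c,C$ below do not depend on $C_0$, which is chosen last. Note that (1) makes $d$ as large as we need.

### A.1 Proof of Lemma 5.1

By Jensen's inequality, $F$ is $L$-smooth, and hence so is $F_\mu$. Since $L\|u\|\le\epsilon/2$ and $\mathbb Eu=0$, we have $\|\nabla F_\mu-\nabla F\|\le\epsilon/2$ and
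$$F_\mu(0)-\inf F_\mu\le\Delta+\frac{\epsilon^2}{8L}\le2\Delta.$$

The quotient $[f(\theta+u^+;\xi)-f(\theta+u^-;\xi)]/\mu$ is the average of $\partial_if(\theta+u;\xi)$ over $u_i$. This gives unbiasedness. By Jensen's inequality,
$$\mathbb E\|\hat\nabla(\theta)\|^2\le d\,\mathbb E\|\nabla f(\theta+u;\xi)\|^2\le d\big(\sigma^2+\|\nabla F_\mu(\theta)\|^2+\epsilon^2/4\big).$$
The same argument, with Assumption 2, bounds $\mathbb E\|\hat\nabla(\theta)-\hat\nabla(\theta')\|^2$. For gradient queries these claims are immediate.

Finally, for $m\ne0$ we have $\mathbb E[\operatorname{sign}\langle g_j,m\rangle g_j]=\sqrt{2/\pi}\,m/\|m\|$. So $Q(m)$ is an average of $B'$ independent vectors, each with mean $m$ and second moment $\pi d\|m\|^2/2$. ∎

### A.2 Proof of Lemma 5.2

We use two properties of $\phi$.

1. By the product rule, there are matrices $V_t$, with $V_{-t}=V_t^{-1}$, such that $\phi(\omega+t)=V_t\phi(\omega)$.
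2. The coordinates of $\phi$ are linearly independent analytic functions, because the points of $Z$ are distinct. Hence $\mathbb E[\phi\phi^*]$ is positive definite under every nondegenerate Gaussian law.

**A basic inequality.** Let $X$ be a Gaussian vector. Let $P$ be a nondegenerate Gaussian law with the same mean and with covariance at least that of $X$. Put $\Sigma_P=\mathbb E_P[\phi\phi^*]$. We claim that

$$\mathbb E\big[\phi(X)^*\Sigma_P^{-1}\phi(X)\big]\le p.\tag{4}$$

For $X=0$ and value queries, this follows from Theorem 7 of Vybíral (2020).

Choose independent, identically distributed centered Gaussian vectors $t,t'$, independent of $X$, such that $X+t-t'\sim P$. The covariance of $X+t$ is at least half that of $P$. Thus $Y=\mathbb E[\phi(X+t)\phi(X+t)^*]$ is positive definite, and
$$\Sigma_P=\mathbb E\big[V_{t'}^{-1}Y(V_{t'}^{-1})^*\big].$$
Matrix inversion is operator convex on positive definite matrices, so $\Sigma_P^{-1}\preceq\mathbb E[V_t^*Y^{-1}V_t]$. Therefore
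$$\mathbb E\big[\phi(X)^*\Sigma_P^{-1}\phi(X)\big]\le\mathbb E\big[\phi(X+t)^*Y^{-1}\phi(X+t)\big]=\operatorname{tr}(Y^{-1}Y)=p.$$

**Part (a).** The map $(\omega_1,\dots,\omega_q)\mapsto\phi(\omega_1)\otimes\dots\otimes\phi(\omega_q)\in\mathbb C^{p^q}$ also has properties 1 and 2. So (4) applies to it, with $p^q$ in place of $p$.

Take $X=(\omega+g_1,\dots,\omega+g_q)$, where the $g_l$ are independent copies of $g$. Its covariance has norm at most
$$q\|\operatorname{Cov}\omega\|+\|\operatorname{Cov}g\|\le\kappa^2.$$
Take $P=N(0,\kappa^2I_{qd})$, for which $\Sigma_P=\Sigma_\kappa^{\otimes q}$. The left side of (4) is then
$$\mathbb E\prod_{l=1}^q\phi(\omega+g_l)^*\Sigma_\kappa^{-1}\phi(\omega+g_l)=\mathbb E\,\Lambda(\omega)^q.$$

**Part (b).** Let $e$ be a unit vector parallel to $\omega$. Take $X=\omega+g$ and $P=N(\omega,\kappa^2(I-ee^\top/2))$. The density of $P$ relative to $N(0,\kappa^2I)$ is at most $\sqrt2\exp(\|\omega\|^2/\kappa^2)<4$. Hence $\Sigma_\kappa^{-1}\preceq4\Sigma_P^{-1}$, and (4) gives the claim. ∎

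### A.3 Proof of Lemma 5.3

**Regularity.** View $H=\sum_kH_k$ as a function of $(x,\tau,y_1,\dots,y_T)$, which is the image of $\theta$ under a linear contraction. It has three kinds of terms.

- The terms $\varphi(y_k)+a(y_k)\psi(y_{k-1})$ give a tridiagonal Hessian with bounded entries.
- The sum $\sum_ka(y_k)h_k(\tau)$ has bounded Hessian, because $\sum_k|h_k'|\le\int|h''|\le C$ and $\sum_k|h_k''|\le\int|h'''|\le C$.
- The terms $a(y_{k-1})U_k$ have bounded derivatives up to order two. At each $\tau$, at most one of them contributes.

Thus $0\le H\le CT$, $\|\nabla H\|\le C\sqrt T$ and $\|\nabla^2H\|\le C$. Since $R\ge\sqrt T$, the product rule gives $\|\nabla^2\bar F\|\le C$. Also $\bar F(0)-\inf\bar F\le CT$.

The spectral measure of $G$ has a finite fifth moment, so $G$ has a $C^2$ version by Kolmogorov's criterion. For every unit vector $e$, its spectral moments give
$$\mathbb EG^2\le2,\qquad \mathbb E\|\nabla G\|^2\le2d/r^2,\qquad \mathbb E\|\nabla^2G\,e\|^2\le4d/r^4.$$
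Since $R\ge r$, the centered noise $W=\bar f-\bar F$ satisfies $\mathbb E\|\nabla W\|^2\le Cs^2$ and $\mathbb E\|\nabla^2W\,e\|^2\le Cs^2/r^2$. Integrating along segments proves Assumption 2 with constant $C(1+s/r)$. This is at most $Cs/r$, because $r\le100s$.

**Stationary points.** Suppose $\|\nabla\bar F(\theta)\|<\lambda$.

*Step 1: the cutoff is inactive.* If $\|y\|\ge4R$, then $\|\nabla_y\bar F\|\ge4\lambda R-C\sqrt T-CT/R\ge\lambda$ for large $C_1$. So $\|y\|<4R$, and $\chi(\|y\|/R)=1$ near $\theta$.

*Step 2: the completed links form a prefix.* The derivative along $w_k$ is $\partial_k\bar F=\lambda y_k-\partial_kH$. If $y_k\ge4$, then $\partial_kH\le0$, so $\partial_k\bar F\ge4\lambda$. This is impossible. For $y_k<4$ we have $a'(y_k)\ge0$. Hence, with $a(y_{T+1})=0$,

$$\partial_k\bar F\le\lambda y_k-\varphi'(y_k)-\psi'(y_k)\big[a(y_{k+1})+a(y_{k-1})b(\tau-k)\gamma_k(x)\big].\tag{5}$$

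The right side is at most $-\lambda$ in each of the following cases:

- $y_k\le-1$;
- $y_k\in[2,3]$;
- $y_k\in(-1,2)$ and $y_{k+1}\in(3,4)$.

So there is a $k\le T+1$ with $y_j\in(3,4)$ for $1\le j<k$ and $y_j\in(-1,2)$ for $k\le j\le T$. Suppose, for a contradiction, that $k\le T$.

*Step 3: $\tau$ selects key $k$.* With $y$ fixed, the $h_j$ telescope. Up to an additive constant, $\bar F$ equals
$$\tfrac12\|x\|^2+h(\tau-k)-\sum_{j\le k}U_j.$$
The $\tau$-derivative of the sum is at most $8\cdot2.1<17$ in absolute value. On the other hand, $|h'(t)|>24$ for $|t|\ge1/4$. Hence $|\tau-k|<1/4$. So $b(\tau-k)=1$, and the other $U_j$ vanish.

*Step 4: $x$ opens gate $k$.* We have $\|\nabla_xU_k\|\le1.1+0.01+0.93$, so $\|x\|<3$. In this ball $\chi(\|x\|)=1$, and $\nabla\gamma_k$ is a nonnegative multiple of $v_k$. Put $t=\langle v_k,x\rangle$. Since $r\ge100$,
$$\langle v_k,\nabla_x\bar F\rangle\le t-\|v_k\|^2\cos t+0.01.$$
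For $t\le1/2$ we have $t-\|v_k\|^2\cos t\le-0.2$, as one checks separately on $(-\infty,-\pi/2]$, $[-\pi/2,-1/2]$ and $[-1/2,1/2]$. This would contradict $\|\nabla\bar F\|<\lambda$. Hence $t>1/2$ and $\gamma_k(x)=1/10$.

Now (5) gives $\partial_k\bar F\le2\lambda-4\lambda$, a contradiction. So $k=T+1$ and $y_T>3$. ∎

### A.4 Proof of Lemma 5.4

Write $v=v_k$ and $\mathcal J=\mathcal J_{\theta+Z}$. By stationarity, the covariance of $\mathcal JG$ does not depend on $\theta$. It equals
$$\Sigma=\sum_{j\ge0}64^{-j}\,\Sigma_{2^j/r}.$$
Define a seminorm on functions $u$ by
$$\|u\|_*^2=\sum_{i=1}^n\big\|\Sigma^{-1/2}\mathcal J\big(x_i\,\rho(x)\,u\big)\big\|^2.$$
The observation is Gaussian, and its covariance $\nu^2\Sigma$ does not depend on $v$. So the trace of its Fisher information is

$$\nu^{-2}\,\big\|a(y_{k-1})\,b(\tau-k)\cos\langle v,x\rangle\big\|_*^2.\tag{6}$$

Let $\Gamma$ be the supremum, over base points and available stencils, of (6) divided by $dD|Z|/s^2$. We must show that $\mathbb E\Gamma\le C$.

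*Step 1: removing the base point.* Let $g$ be $N(0,r^{-2}I_n)$ in the $x$-block and zero in the other blocks. Summing over multi-indices $\beta$,
$$\mathbb E\big[e_g(\theta)\overline{e_g(\theta')}\big]=e^{-\|x-x'\|^2/(2r^2)}=\sum_\beta\frac{x^\beta\rho(x)\,x'^\beta\rho(x')}{\beta!\,r^{2|\beta|}}.$$
Let $\ell$ be a finite linear combination of point values and first derivatives. Apply $\ell$ in $\theta$ and its conjugate in $\theta'$, and keep only the terms with $|\beta|=1$. This gives
$$\sum_i|\ell(x_i\rho)|^2\le r^2\,\mathbb E|\ell(e_g)|^2.$$
Use this for each coordinate of the map $u\mapsto\Sigma^{-1/2}\mathcal J(e_\omega u)$. Translating the stencil changes $\mathcal Je_{\omega+g}$ only by a phase. Therefore

$$\|e_\omega\|_*^2\le r^2D|Z|\,\Xi(\omega),\qquad \Xi(\omega):=\sup_Z\frac{\mathbb E_g\big[\phi(\omega+g)^*\Sigma^{-1}\phi(\omega+g)\big]}{D|Z|}.\tag{7}$$

The supremum is over available stencils, and both $\phi$ and $\Sigma$ depend on $Z$.

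*Step 2: expanding in waves.* Suppose first that $k\ge2$. Using independent radii, write $w_{k-1}=g_1/\|g_1\|$ and $w_0=g_2/\|g_2\|$, where $g_1,g_2$ are independent $N(0,I/n)$ vectors. Let $\mathcal A$ be the event that both radii lie in $[1/2,2]$. It is independent of the hidden vectors and has probability at least $1/2$.

For $t\in\mathbb R^2$, put $\omega_t^\pm=(\pm v,\,t_1g_1,\,t_2g_2)$. The functions $a$ and $b$ are smooth and compactly supported. So on $\mathcal A$, Fourier inversion gives
$$a(y_{k-1})\,b(\tau-k)\cos\langle v,x\rangle=\sum_\pm\int_{\mathbb R^2}\hat c(t)\,e_{\omega_t^\pm}\,dt,\qquad |\hat c(t)|\le C(1+\|t\|)^{-6}.$$
The shift by $k$ affects only the phase of $\hat c$. Use (6), (7), the triangle inequality and $r^2/\nu^2=d/s^2$. On $\mathcal A$ we obtain

$$\Gamma^{1/2}\le C\sum_\pm\int(1+\|t\|)^{-6}\,\Xi(\omega_t^\pm)^{1/2}\,dt.\tag{8}$$

For $k=1$ the factor $a$ equals one. The same argument then applies with $t_1=0$ and an integral over $t_2$ only.

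*Step 3: the best stencil.* We claim that

$$\mathbb E\,\Xi(\omega_t^\pm)\le C(1+\|t\|)^6.\tag{9}$$

Suppose $q\le d$, so that $r^2q\le Cn$. The vector $\omega_t^\pm$ is a centered Gaussian with covariance at most $(1+\|t\|^2)I/n$. Choose the least $j\ge1$ with $4^j/r^2\ge2q(1+\|t\|^2)/n$. Then $64^j\le C(1+\|t\|)^6$ and $\Sigma^{-1}\preceq64^j\Sigma_{2^j/r}^{-1}$.

At most $d^32^B\le2^q$ stencils are available. Bound their maximum by the $\ell_q$ norm, and apply Jensen's inequality and Lemma 5.2(a) with $\kappa=2^j/r$. This gives
$$\mathbb E\,\Xi(\omega_t^\pm)\le64^j\,(2^q)^{1/q}=2\cdot64^j.$$

Suppose instead that $q>d$, so that $r\le150$. For a given $\omega$, choose the least $j\ge1$ with $2^j/r\ge\|\omega\|$. Lemma 5.2(b) holds for every stencil, so $\Xi(\omega)\le4\cdot64^j\le C(1+\|\omega\|)^6$. Taking expectations gives (9) again.

Finally, Minkowski's inequality applied to (8), together with (9), yields
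$$\big(\tfrac12\mathbb E\Gamma\big)^{1/2}\le\big(\mathbb E[\Gamma\mathbf 1_{\mathcal A}]\big)^{1/2}\le C\int(1+\|t\|)^{-3}\,dt\le C.\qquad∎$$

### A.5 Proof of Thm. 5.5

**The case $B\ge d\epsilon^2/\sigma^2$.** Here $A\le5(1+d/B)$ and $A\le6\sigma^2/\epsilon^2$. Hence $L\eta A=\frac12\sqrt{\alpha A/\varrho}\le\frac14$. We first analyze the algorithm without the abort rule.

Write $\nabla_t=\nabla F_\mu(\theta_t)$ and $\varepsilon_t=m_t-\nabla_t$. Let $\mathcal G,\mathcal M,\mathcal E$ be the averages over $0\le t<J$ of $\mathbb E\|\nabla_t\|^2$, $\mathbb E\|m_t\|^2$ and $\mathbb E\|\varepsilon_t\|^2$. Smoothness and Lemma 5.1 give
$$\mathbb EF_\mu(\theta_{t+1})\le\mathbb E\Big[F_\mu(\theta_t)-\eta\langle\nabla_t,m_t\rangle+\tfrac12L\eta^2A\|m_t\|^2\Big].$$
Substitute $2\langle\nabla_t,m_t\rangle=\|\nabla_t\|^2+\|m_t\|^2-\|\varepsilon_t\|^2$ and sum over $t$. This gives

$$\mathcal G+\tfrac34\mathcal M\le\frac{4\Delta}{\eta J}+\mathcal E.\tag{10}$$

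Each rounding adds variance at most $\alpha^2\sigma^2$. Since $\|\nabla_0\|^2\le4L\Delta$, the initial error satisfies $\mathbb E\|\varepsilon_0\|^2\le4\alpha\varrho(L\Delta+\sigma^2)$. Before rounding, $\varepsilon_{t+1}$ equals
$$(1-\alpha)\varepsilon_t+\alpha\big(\hat\nabla(\theta_t)-\nabla_t\big)+\big(\hat\nabla(\theta_{t+1})-\hat\nabla(\theta_t)-\nabla_{t+1}+\nabla_t\big).$$
The last two terms are centered given the past and $\theta_{t+1}$. Using $2\varrho L^2\eta^2A=\alpha/2$, we get
$$\mathbb E\|\varepsilon_{t+1}\|^2\le(1-\alpha)\mathbb E\|\varepsilon_t\|^2+\alpha^2\varrho\big(2\mathbb E\|\nabla_t\|^2+5\sigma^2\big)+\tfrac\alpha2\mathbb E\|m_t\|^2.$$
Summing over $t$ gives
$$\mathcal E\le\frac{4\varrho(L\Delta+\sigma^2)}J+\frac{\mathcal G}{100}+\frac{\epsilon^2}{50}+\frac{\mathcal M}2.$$
With (10) and the choice of $J$, this yields $0.99\,\mathcal G+\mathcal M/4\le\epsilon^2/25$.

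By Markov's inequality, the output has $\|\nabla F_\mu\|\le\epsilon/2$ with probability at least $5/6$. It then has $\|\nabla F\|\le\epsilon$. By (1), the cost is at most $4J+2/\alpha\le C\varrho\,\Phi(B)$.

*Aborting.* Condition (1) also gives $J\le d^3$ and $1/\alpha\le d^2$. Each moment in step 1 has second moment at most $5(L\Delta+\sigma^2)\le d\epsilon^2$. Also $\sum_{t<J}\mathbb E\|m_t\|^2\le d^3\epsilon^2$. So the algorithm aborts with probability at most $2d^{-3}$.

*Counting bits.* Unless it aborts, $m/\delta$ is an integer vector of norm at most $d^6$. The state therefore takes $O(d\log d)$ bits, and $\|m\|$ takes at most $d^{12}+1$ values. Since $B\ge C_0\log d$, the norm and the $B'$ signs fit in $B$ bits. With the seed, they determine the stencil $\{u^\pm,\ u^\pm-\eta Q(m_t)\}$.

**The case $B<d\epsilon^2/\sigma^2$.** Run $\theta_{t+1}=\theta_t-(\alpha/L)\hat\nabla(\theta_t)$ for $J=\lceil100L\Delta/(\alpha\epsilon^2)\rceil$ rounds. Smoothness and Lemma 5.1 give
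$$\Big(1-\frac{\alpha\varrho}2\Big)\mathcal G\le\frac{2L\Delta}{\alpha J}+\alpha\varrho\sigma^2.$$
Hence $\mathcal G\le\epsilon^2/24$, and a random iterate succeeds with probability at least $5/6$. The cost is $O(\varrho L\Delta\sigma^2/\epsilon^4)$. ∎

### A.6 Proof of Thm. 5.6

**Step 1: scaling.** Set
$$s=\frac{c_1\sigma}\epsilon,\qquad \ell=\frac{C_2\,\epsilon s}{Lr},\qquad T=\Big\lfloor\frac{c_2\Delta}{\epsilon\ell}\Big\rfloor,\qquad f(\theta;G)=\frac{2\epsilon\ell}\lambda\,\bar f(\theta/\ell;G).$$
Call the keys *regular* if all their norms lie in $[0.9,1.1]$. By Lemma 5.3, there are universal $c_1,c_2,C_2$ for which $f$ satisfies Assumptions 1 and 2 whenever the keys are regular. Moreover, $\|\nabla F(\theta)\|\le\epsilon$ implies $\|\nabla\bar F(\theta/\ell)\|<\lambda$. Rescaling preserves the bit budget, so we work with $\bar f$.

Let $M=\lfloor c_3ds^2/D\rfloor$, where $c_3$ is a small constant fixed in Step 3. For large $C_0$, condition (1) gives
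$$s\ge1,\qquad 1\le T\le n/2,\qquad 1\le M\le d^2,\qquad R^2\le\frac{Cd}{C_0\log d}.$$
It also gives $r\ge c\min\{\sigma/\epsilon,\sqrt{1+d/B}\}$, because $d/\log d\ge\sigma^2/\epsilon^2$. Hence
$$MT\ge c\,\frac dD\cdot\frac{\sigma^2}{\epsilon^2}\cdot\frac{L\Delta r}{\epsilon\sigma}\ge c\,\frac dD\,\Phi(B).$$
It suffices to show that every $B$-bit algorithm with budget $N\le MT/2$ fails. Such an algorithm uses at most $d^3$ rounds.

**Step 2: a truncated run.** We define a second run of the algorithm, with the same seed and fields, divided into stages $1,\dots,T$. In stage $k$, queries are answered by (2) and (3) with $H_k,\dots,H_T$ deleted. The stage ends after its first round that contains a query with $\gamma_k(x)\ne0$. The run stops when stage $T$ ends or the algorithm outputs.

Call a query or output made in stage $k$ *premature* if $\|y\|<8R$ and $y_j>1$ for some $j\ge k$. At any other query, the deleted function $\chi(\|y\|/R)\sum_{j\ge k}H_j$ is zero. It is smooth and nonnegative, so its gradient is zero too. The truncated run therefore agrees with the true run until a premature point occurs.

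Fix $j$. No answer before the last round of stage $j$ involves $w_j,\dots,w_T$. Indeed, $w_j$ enters stage $j$ only through $\gamma_j(x)\psi(y_j)$, and this term and its gradient vanish wherever $\gamma_j$ does. So, given $w_1,\dots,w_{j-1}$, all points chosen in stages $1,\dots,j$ are independent of $w_j$.

Under this conditioning, $w_j$ is uniform on the unit sphere of a space of dimension at least $n/2$. For $\|y\|<8R$, the spherical cap bound gives $\Pr(y_j>1)\le e^{-n/(256R^2)}$. Therefore

$$\Pr(\text{some point is premature})\le(N+1)\,T\,e^{-n/(256R^2)}\le0.01.\tag{11}$$

**Step 3: each stage is expensive.** Call stage $k$ of the truncated run *cheap* if it is completed at a cost of at most $M$. We show that

$$\Pr(\text{stage }k\text{ is cheap})\le1/20.\tag{12}$$

Let $\mathcal S$ consist of the seed, all the $w_j$, the keys other than $v=v_k$, and the history before stage $k$. Then $v$ is independent of $\mathcal S$.

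From the start of stage $k$, consider a continuation that stays in this stage and has $\gamma_k$ deleted from its answers. Stop it before any round that would take its cost above $M$. If stage $k$ is never reached, the continuation is empty.

If stage $k$ is cheap, the continuation makes all the queries of that stage. In particular, the following event then occurs:
$$\mathcal H=\{\text{some query of the continuation has }\|x\|<8\text{ and }\langle v,x\rangle>1/4\}.$$

Let $O$ list the vectors $\mathcal J_{\theta_t+Z_t}(\zeta_k+\nu G_t)$ over the rounds of the continuation. Together with $\mathcal S$, it determines all the answers and queries. Let $p_v(o)$ be its density given $v$ and $\mathcal S$.

The score $\nabla_v\log p_v(O)$ is a sum of martingale differences, one per round. Their conditional second moments are the traces bounded in Lemma 5.4. Hence
$$\mathbb E\|\nabla_v\log p_v(O)\|^2\le\frac{dDM}{s^2}\,\mathbb E\Gamma\le Cc_3d^2.$$

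The Gaussian log-Sobolev inequality (Gross, 1975) states that, for $v\sim N(0,I/n)$ and positive smooth $p$,
$$\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac1{2n}\,\mathbb E\big[\|\nabla p\|^2/p\big].$$
Apply it to $v\mapsto p_v(o)$, then integrate over $o$ and $\mathcal S$. This bounds the mutual information:
$$I(v;O,\mathcal S)=I(v;O\mid\mathcal S)\le Cc_3n.$$

If $v$ were independent of $(O,\mathcal S)$, a Gaussian tail bound and a union bound would give $\mathcal H$ probability at most $Me^{-n/2048}\le e^{-n/4096}$. Data processing for relative entropy, applied to the indicator of $\mathcal H$, therefore gives
$$\Pr(\mathcal H)\le\frac{I(v;O,\mathcal S)+\log2}{n/4096}.$$
This is at most $1/20$ for small $c_3$ and large $n$, which proves (12).

**Step 4: conclusion.** Suppose that the keys are regular, no point is premature, and the algorithm succeeds. By Lemma 5.3, its output has $\|y\|<4R$ and $y_T>3$. Such an output would be premature in any stage, so all $T$ stages were completed before it.

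Since $N\le MT/2$, at least $T/2$ of these stages are cheap. By (12) and Markov's inequality, this has probability at most $0.1$. With (11),
$$\Pr(\text{the keys are regular and the algorithm succeeds})\le0.11.$$
The keys are regular with probability at least $1-2Te^{-cn}\ge0.99$. So there is a fixed choice of hidden vectors that gives a valid instance on which the success probability is at most $0.11/0.99<2/3$. ∎

### A.7 Proofs of Cors. 5.7 and 5.8

Cor. 5.7 is Thm. 5.6 with $B=0$.

For Cor. 5.8, an optimizer with $S$ bits of state is an $S$-bit algorithm. If its complexity is at most $\kappa\,\mathcal N_0(\infty)$, then Thms. 5.5 and 5.6 give
$$\min\big\{\sigma/\epsilon,\sqrt{1+d/S}\big\}\le C\kappa.$$
For $\kappa\le c\sigma/\epsilon$ with $c$ small, this forces $S\ge d/(C\kappa)^2$. The converse is Thm. 5.5 with $B=2d$. ∎
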